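\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\clique}{\mathsf{CLIQUE}}
\newcommand{\nclique}{\mathsf{NCLIQUE}}
\newcommand{\qclique}{\mathsf{QCLIQUE}^{\mathrm{link}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}

\title{A time hierarchy for the congested clique\\ with unlimited pairwise entanglement}
\author{Claude}
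\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Korhonen and Suomela proved time hierarchy theorems for the deterministic and the nondeterministic congested clique by counting protocols. Such a count is not available for quantum algorithms with prior entanglement, since the running time does not bound the dimension on which the nodes operate. We prove that the hierarchy nevertheless holds when every pair of nodes shares an arbitrary quantum state of any finite dimension. With messages of $b=\lceil\log n\rceil$ bits or qubits, we show the following for every computable $T(n)\le (n-1)/(2b)$.
\begin{itemize}
\item \emph{Time hierarchy:} There is a decision problem with a classical deterministic $T$-round algorithm on which every such quantum algorithm with at most $(T-2)/4$ rounds has advantage $2^{-\Omega(n\log n)}$ over guessing, for a uniformly random input graph. The constant $4$ cannot be replaced by a constant below $2$.
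\item \emph{Certificates and multipartite entanglement:} For $T=\omega(1)$, the same problem remains hard for $o(T)$-round algorithms that also receive labels of $o(Tn\log n)$ bits per node, with any number of alternations, and an arbitrary $n$-party state of $o(Tn\log n)$ qubits per node. It is also hard for $o(T)$-round algorithms with unlimited EPR pairs and unlimited $n$-party GHZ states.
\end{itemize}
Arbitrary $n$-party states of unbounded size are not covered by our results.
\end{abstract}

\section{Introduction}

\paragraph{The congested clique.} In the congested clique, $n$ nodes decide a property of an $n$-node graph $G$. Each node knows its own row of the adjacency matrix, and in one round it can send a separate message of $b=\lceil\log n\rceil$ bits to every other node. Lower bounds for explicit problems in this model would imply circuit lower bounds~\cite{DKO}, but non-constructive bounds can be proved. Let $\clique(T)$ be the class of decision problems solvable deterministically in $O(T(n))$ rounds. The time hierarchy theorem of Korhonen and Suomela~\cite{KS} states that
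\[ \clique(S)\subsetneq\clique(T) \]
for computable $S=o(T)$ and $T=O(n/\log n)$. They also show that the separating problem can be placed outside the nondeterministic class $\nclique(S)$.

These proofs rest on the fact that a node in a fast algorithm sees few bits. Its behaviour is therefore a small table, and there are fewer tables than problems.

\paragraph{Entanglement.} Suppose now that the messages are quantum, and that the nodes have used their links to set up entanglement before the input arrives. We say that an algorithm has \emph{link entanglement} if each pair of nodes shares an arbitrary state of any finite dimension; unlimited EPR pairs are the standard example. We always allow shared randomness as well.

A node is now described by operators of unbounded dimension, so there is no small table to count. Reductions from two-party communication do not help either, because in one round every cut of the clique can carry the entire input of its smaller side. Moreover, unlimited pairwise resources can destroy the hierarchy. With Popescu--Rohrlich boxes on the links, the nodes can produce bits whose parity is any given function of the input~\cite{BP}, and then every decision problem takes one round. A lower bound must therefore use a property of quantum states beyond the fact that they do not allow signalling. We are not aware of an earlier super-constant lower bound for any decision problem in the congested clique with unlimited EPR pairs.

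\subsection{Results: time hierarchy}

Let $T$ be computable with $1\le T(n)\le (n-1)/(2b)$ for large $n$. We construct a decision problem that a classical deterministic algorithm solves in $T$ rounds, and that has the following property for all large $n$. If $4t+2\le T$, then a $t$-round quantum algorithm with link entanglement is correct on a uniformly random graph with probability at most
\[ \frac12+2^{-(T-4t-1)nb/13}\,. \]
Superdense coding solves the problem in $\lceil T/2\rceil$ rounds. Thus we determine its complexity with link entanglement to within a factor of two and an additive constant.

Write $\qclique(T)$ for the class of problems solvable with bounded error in $O(T(n))$ rounds with link entanglement. For computable $1\le S=o(T)$ and $T=O(n/\log n)$, we obtain
\[ \clique(T)\not\subseteq\qclique(S) \qquad\text{and}\qquad \qclique(S)\subsetneq\qclique(T)\,. \]
These separations also hold for problems that are closed under isomorphism.

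\subsection{Results: certificates and multipartite entanglement}

The same problem resists several further resources. For $T=\omega(1)$, it cannot be decided with bounded error in $o(T)$ rounds even if the algorithm has all of the following:
\begin{itemize}
\item link entanglement;
\item labels of $o(Tn\log n)$ bits per node, chosen by existential and universal quantifiers with any number of alternations; and
\item one $n$-party state of $o(Tn\log n)$ qubits per node, which is either fixed in advance or supplied by a prover.
\end{itemize}
This statement contains both hierarchy theorems of~\cite{KS}, as well as their result that some problem lies outside the logarithmic constant-round decision hierarchy.

We also handle two kinds of multipartite entanglement of unbounded size. First, the lower bound is unchanged for algorithms whose entanglement consists of unlimited EPR pairs and unlimited $n$-party GHZ states. Second, the nodes may be split into groups of size at most $\kappa$, with an arbitrary state shared by the nodes of each pair of groups; this costs a factor of about $\kappa$ in the lower bound.

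\subsection{Results: counting entangled algorithms}

All of these bounds follow from a substitute for protocol counting (Theorem~\ref{thm:count}). It gives a short, computable list of functions that approximates the acceptance probabilities of every fast algorithm of the above kinds, whatever the dimension of its pairwise states.

To prove it, we replace each pairwise state by a random sum of $n$ product operators. Each node is then described by a table of bounded size. The random operators are not quantum states, and estimating the error one transcript at a time would lose a factor exponential in the total communication. Instead, we observe that the second moment of the estimate describes two copies of the network in which some of the entangled pairs have been reconnected. Each reconnected network again holds a quantum state, so it contributes at most $1$, regardless of the amount of communication. The $n$-party state is then removed by a learning argument that only needs traces of products of the estimates.

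\section{Related work}

\paragraph{Counting in the congested clique.} Drucker et al.~\cite{DKO} and Applebaum et al.~\cite{AKPR} proved the existence of hard functions for non-uniform protocols, and the latter also treat randomised protocols. Korhonen and Suomela~\cite{KS} turned these bounds into uniform hierarchy theorems by letting the nodes search for the first hard function of a prefix of their inputs. We keep their construction and change the notion of hardness. Chen and Grossman~\cite{CG} proved an average-case hierarchy for the weaker broadcast model.

\paragraph{Quantum distributed computing.} Quantum algorithms in the clique improve on the known classical bounds for problems such as all-pairs shortest paths~\cite{IL} and clique detection~\cite{CFLLO}. Elkin et al.~\cite{EKNP} proved lower bounds in the quantum $\mathsf{CONGEST}$ model that allow arbitrary $n$-party entanglement. Their networks have bottlenecks, which the clique lacks.

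\paragraph{Communication with unlimited entanglement.} For two parties, random functions are known to remain hard~\cite{MW}. Entanglement cannot simply be removed, however: it can reduce one-way quantum communication exponentially~\cite{AKLN}. Shi and Zhu~\cite{SZ} gave a dimension-independent classical simulation of two-party protocols by writing the acceptance probability as an inner product and estimating it by random projections. The way we split the Schmidt coefficients is the symmetric case of their Remark~3.11.

The closest multiparty result is due to Bri\"et et al.~\cite{BBLV}, who extended the discrepancy method to players sharing EPR pairs and GHZ states. That method bounds the total communication, which in the clique exceeds the input size after one round. Our treatment of GHZ states uses their reduction to an average of generalised inner products.

\paragraph{Sketching and learning.} Independent random projections on the edges of a tensor network, combined with medians, go back to sketches of frequency moments and joins~\cite{AMS,DGGR}; see Heddes et al.~\cite{HNGN} for general networks. Reconnected copies of a network are the basis of the inflation technique~\cite{WSF}. Aaronson~\cite{Aar} showed that the behaviour of a quantum state on a known family of measurements is specified by a few examples, and Lemma~\ref{lem:learn} is a variant of the Gibbs state form of this argument~\cite{ACHKN}. In our setting the measurements are unknown as well. The use of sign patterns for communication lower bounds is due to Alon et al.~\cite{AFR}.

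\section{Preliminaries}

\paragraph{Notation.} The nodes are $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\log$ is the binary logarithm. For a matrix $M$, we write $\|M\|$ for the operator norm and $\overline M$ for the entrywise complex conjugate. All Hilbert spaces are finite-dimensional. As in~\cite{KS}, a decision problem is a computable family of graphs on node sets $[n]$, not necessarily closed under isomorphism.

\paragraph{Quantum algorithms.} Our lower bounds are non-uniform, so we define algorithms for a fixed $n$. The local input $y_v$ of node $v$ consists of its row of the adjacency matrix and a \emph{label} $z_v\in\{0,1\}^a$. Let $Y$ be the set of all global inputs $y=(G,z)$. All nodes see a random variable $\omega$ with an arbitrary finite range.

In each of $t$ rounds, node $v$ applies an arbitrary quantum operation, depending on $y_v$ and $\omega$, to everything it holds. It then sends $b$ qubits to each other node. After the last round, every node makes a measurement and accepts or rejects. The algorithm \emph{accepts} if all nodes accept. This covers algorithms in which a designated node gives the answer, as the other nodes can always accept.

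\paragraph{Entanglement.} A \emph{type} is a tuple $(\cP,t,a,q)$, where $\cP$ is a partition of $[n]$ into $m\ge2$ \emph{groups} and $t,a,q\ge0$ are integers. An \emph{admissible algorithm} of this type has $t$ rounds and $a$-bit labels. Its initial state is independent of $y$ and $\omega$, and has one of the following forms.
\begin{enumerate}[label=(E\arabic*)]
\item The state is $\bigl(\bigotimes_e\rho_e\bigr)\otimes\sigma$. Here $e$ ranges over the unordered pairs of distinct groups, and $\rho_e$ is an arbitrary state on registers of any size held by the nodes of these two groups. The \emph{global state} $\sigma$ is an arbitrary state with $q$ qubits at each node.
\item All groups are singletons and $q=0$. The state is the tensor product of a maximally entangled state $\rho_e$ of any dimension for each pair of nodes, and a GHZ state $d^{-1/2}\sum_{i=1}^d\ket i^{\otimes n}$ of any dimension $d$.
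\end{enumerate}
Link entanglement is form (E1) with singleton groups and $q=0$. If the largest group has $\kappa$ nodes, the \emph{weight} of the type is
\[ w=\kappa\,(4tnb+a+2q+n)\,. \]

\paragraph{Certificates.} The acceptance probability on input $y$ can be written as $\Tr(\sigma V(y))$, where $0\preceq V(y)\preceq I$ is a matrix of order $2^{nq}$ that does not depend on $\sigma$. For $q=0$ we read $\sigma=1$. The \emph{acceptance function} of the algorithm is
\[ p(y)=\Tr(\sigma V(y)) \qquad\text{or}\qquad p(y)=\lambda_{\max}(V(y))\,. \]
We allow both options for admissible algorithms. The second describes a prover who sees $y$ and then replaces $\sigma$ by a state of their choice.

Let $z^j\in\{0,1\}^n$ consist of the $j$th bits of all labels. An algorithm also specifies quantifiers $\mathsf Q_1,\dots,\mathsf Q_a\in\{\max,\min\}$, and its \emph{value} on $G$ is
\begin{equation}\label{eq:val}
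\val(G)=\mathop{\mathsf Q_1}_{z^1}\ \cdots\ \mathop{\mathsf Q_a}_{z^a}\ p(G,z)\,.
\end{equation}
A run of equal quantifiers acts as one quantifier over a longer labelling. The algorithm \emph{decides} $L$ if $\val(G)\ge2/3$ for $G\in L$ and $\val(G)\le1/3$ for $G\notin L$. Its \emph{score} for $L$ under a distribution $\mu$ is
\[ \E_{G\sim\mu}\bigl[\mathbf 1_{G\in L}\val(G)+\mathbf 1_{G\notin L}(1-\val(G))\bigr]\,. \]
Without labels or a prover, this is the probability of a correct answer. An algorithm that decides $L$ has score at least $2/3$.

\paragraph{Tools.} We use the following standard results.
\begin{itemize}
\item \emph{Sign patterns}~\cite{Warren,Alon}. A list of $N$ real polynomials of degree at most $d\ge1$ in $v\ge1$ variables attains at most $(22dN)^v$ sign vectors in $\{-,0,+\}^N$. If the coefficients are rational, the set of attained sign vectors is computable~\cite{Tarski}.
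\item \emph{Trace inequalities}~\cite{Bhatia}. For Hermitian $A$ and $B$, the Golden--Thompson inequality gives $\Tr\exp(A+B)\le\Tr(\exp A\exp B)$. The Schatten $k$-norm satisfies $|\Tr M^k|\le\|M\|_k^k$ and $\|MN\|_k\le\|M\|_k\|N\|$ for all square matrices $M,N$ and integers $k\ge1$.
\item \emph{Hoeffding's inequality.} A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $\eta$ with probability at most $\exp(-2\eta^2/\sum_ic_i^2)$.
\end{itemize}

\section{Time hierarchy}

We begin with the general form of the hierarchy theorem.

\begin{theorem}\label{thm:main}
Let $T\colon\N\to\N$ be computable, with $1\le T(n)\le(n-1)/(2b)$ for all large $n$. There is a decision problem $L$ with the following properties.
\begin{enumerate}
\item A uniform classical deterministic algorithm solves $L$ in $T(n)$ rounds.
\item For all sufficiently large $n$, every admissible algorithm of weight $w$ has score at most
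\[ \frac12+22\cdot2^{-\Delta/12}\,,\qquad\text{where }\ \Delta=(T(n)-1)nb-3n-w\,, \]
for $L$ under the uniform distribution on $n$-node graphs.
\end{enumerate}
\end{theorem}

The main ingredient is the following counting theorem, which we prove in Sections~\ref{sec:sketch} and~\ref{sec:count}.

\begin{theorem}\label{thm:count}
There is an absolute constant $n_0$ such that the following holds. Given $n\ge n_0$, a type of weight $w\le n^2$, and $\eta\in\{1/2,1/3,\dots\}$, one can compute a finite set $\cF$ of rational-valued functions $Y\to[0,1]$ with
\[ \log|\cF|\le 2^{w+nb+2n}\,\eta^{-10}\,. \]
For every admissible algorithm of this type, with acceptance function $p$, some $\tilde p\in\cF$ satisfies $|p(y)-\tilde p(y)|\le10\eta$ for all $y\in Y$.
\end{theorem}

\subsection{The hard problem}

The search for a hard function cannot run through all quantum algorithms. It runs through the sets $\cF$ instead.

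\begin{lemma}\label{lem:diag}
Let $n$ be larger than an absolute constant, and let $\ell\le n^2$ be an integer. Let $\mu$ be a distribution with rational probabilities on $n$-node graphs, and let $x$ be a map on these graphs that takes each value with probability at most $2^{-\ell}$. From these data one can compute a Boolean function $f$ such that every admissible algorithm of weight $w$ has score at most
\[ \frac12+22\cdot2^{-\Delta/12}\,,\qquad\text{where }\ \Delta=\ell-nb-3n-w\,, \]
for $\{G:f(x(G))=1\}$ under $\mu$.
\end{lemma}

\begin{proof}
The bound is trivial for $\Delta<12$. A type with $\Delta\ge12$ has $w\le n^2$, so there are at most $n^n(n^2+1)^3$ such types. Fix one, put $\eta=2^{-\lfloor\Delta/12\rfloor}$ and $D=\eta^22^\ell$, and take $\cF$ from Theorem~\ref{thm:count}. Since $2^{-\Delta}\le\eta^{12}$, we have
\[ \log|\cF|\le2^{\ell-\Delta-n}\eta^{-10}\le2^{-n}D \qquad\text{and}\qquad D\ge2^{\ell-\Delta}\ge2^{3n}\,. \]
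By substituting a member of $\cF$ for $p$ in~\eqref{eq:val}, with any choice of quantifiers, we obtain at most $2^a|\cF|$ functions on graphs. Call them \emph{tests}, and define their scores as for $\val$.

Choose $f$ uniformly at random. The score of a fixed test has mean $1/2$ and is a sum of independent terms, one for each value $u$ of $x$. The term of $u$ lies in $[0,\mu_u]$, where $\mu_u=\Pr[x(G)=u]$, and $\sum_u\mu_u^2\le2^{-\ell}$. By Hoeffding's inequality, some test of this type scores more than $1/2+\eta$ with probability at most
\[ 2^a|\cF|\exp(-2D)\le\exp(-D)\le\exp(-2^{3n})\,. \]
A union bound over the types shows that there is an $f$ for which this happens for no type. There are finitely many tests and their scores are rational and computable, so we can find the first such $f$.

Maxima and minima do not increase uniform distances. Hence the value of an admissible algorithm is everywhere within $10\eta$ of some test, and its score is at most $1/2+11\eta\le1/2+22\cdot2^{-\Delta/12}$.
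\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ be large and write $T=T(n)$. Let $x_v$ list the adjacency bits of the pairs $\{v,v+i\}$ for $1\le i\le Tb$, with addition modulo $n$. These pairs are all distinct because $Tb<n/2$. Thus $x(G)=(x_1,\dots,x_n)$ is a uniformly random string of length $\ell=Tnb$ when $G$ is uniformly random. Take $f$ from Lemma~\ref{lem:diag} and put $G\in L$ if and only if $f(x(G))=1$. For the finitely many remaining $n$, let $L$ contain no graphs.

Property (2) is the conclusion of the lemma. For property (1), every node $v$ sends $x_v$ to all other nodes in $T$ rounds, and then computes $f$ and $f(x(G))$ locally.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:link}
Let $T$ and $L$ be as in Theorem~\ref{thm:main}, let $n$ be sufficiently large, and let $4t+2\le T(n)$. Every $t$-round algorithm with link entanglement and no labels is correct for $L$ on a uniformly random graph with probability at most $1/2+2^{-(T(n)-4t-1)nb/13}$.
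\end{corollary}

\begin{proof}
Put $r=T(n)-4t-1\ge1$. The weight is $4tnb+n$, so $\Delta=rnb-4n$. As $b\to\infty$, we have $\Delta/12-\log22\ge rnb/13$ for all large $n$ and all $r\ge1$.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $S,T\colon\N\to\N$ be computable, with $1\le S(n)=o(T(n))$ and $T(n)=O(n/\log n)$. Some $L\in\clique(T)$ is not decided by any family of admissible algorithms of weight $o(T(n)\,n\log n)$. In particular,
\[ \clique(T)\not\subseteq\qclique(S) \qquad\text{and}\qquad \qclique(S)\subsetneq\qclique(T)\,. \]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\min\{T(n),\lfloor(n-1)/(2b)\rfloor\}$, which is $\Theta(T(n))$ and tends to infinity. For the given weights we have $\Delta\to\infty$, so the score is eventually below $2/3$. Algorithms for $\qclique(S)$ have weight $O(S(n)\,n\log n)$, and $\clique(T)\subseteq\qclique(T)$.
\end{proof}

By the normal form of Korhonen and Suomela~\cite[Theorem~3]{KS}, every problem in $\nclique(S)$ has an $O(S)$-round verifier with labels of $O(Sn\log n)$ bits. The algorithms of their logarithmic hierarchy have $O(1)$ rounds and $O(n\log n)$ label bits by definition. Both are admissible, so Corollary~\ref{cor:classes} implies Theorems~2, 4 and~8 of~\cite{KS}.

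The problem in Theorem~\ref{thm:main} refers to the names of the nodes. This can be avoided at the cost of three rounds, so Corollary~\ref{cor:classes} also holds for problems closed under isomorphism.

\begin{theorem}\label{thm:iso}
Let $T$ be as in Theorem~\ref{thm:main}. There is a decision problem that is closed under isomorphism and has a uniform deterministic algorithm with $T(n)+2$ rounds, and for which the bound of Theorem~\ref{thm:main} holds with $\Delta=(T(n)-2)nb-3n-w$ under a suitable input distribution.
\end{theorem}

\begin{proof}
Let $n'$ be the largest integer with $\binom{n'}2\le Tnb$. Then $n'\le n$ and $\binom{n'}2>Tnb-n$. Let $x(G)$ be the isomorphism class of $G$ if $G$ has at most $n'$ non-isolated nodes, and let $x(G)=\bot$ otherwise. Let $\mu$ be uniform on the graphs with all edges inside $[n']$. Since $n!\le(n/2)^n$ for $n\ge6$, each value of $x$ has probability at most
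\[ n'!\,2^{-\binom{n'}2}\le2^{nb-n}\,2^{-Tnb+n}=2^{-(T-1)nb}\,. \]
Lemma~\ref{lem:diag} with $\ell=(T-1)nb$ gives the problem and the lower bound.

To compute $x(G)$, the nodes first announce whether they are isolated. If at most $n'$ are not, list the pairs $u<v$ of non-isolated nodes lexicographically, and assign them to the $n$ nodes cyclically. The pairs that start with $u$ are consecutive and there are fewer than $n$ of them, so $u$ can send their adjacency bits to the assigned nodes in one round. Each node now holds at most $Tb$ bits, which it broadcasts in $T$ rounds.
\end{proof}

\subsection{Tightness}

Three simple algorithms for the problem $L$ of Theorem~\ref{thm:main} limit how far the bounds can be improved. They work for every choice of $f$.
\begin{itemize}
\item \emph{Rounds.} With EPR pairs, superdense coding~\cite{BW} transmits $2b$ bits in a message of $b$ qubits. Thus $L$, like every problem with a deterministic $T$-round algorithm, is solved exactly in $\lceil T/2\rceil$ rounds.
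\item \emph{Advantage.} The nodes can guess $x(G)$ from shared randomness and check the guess in one round. If they answer with a shared random bit when the guess is wrong, they are correct with probability $1/2+2^{-Tnb-1}$. The exponent in Corollary~\ref{cor:link} therefore has the right order for $1\le t\le T/5$.
\item \emph{Labels.} Let every label be a claimed copy of $x(G)$. Node $v$ checks that its label contains the correct $x_v$ and satisfies $f$. The nodes then compare two random parities of their labels, chosen by shared randomness, and detect unequal labels with probability at least $3/4$. This decides $L$ in one round with $a=Tnb$. For singleton groups and $q=0$, Theorem~\ref{thm:main} rules out one round with $a\le(T-6)nb$.
\end{itemize}

\section{Sketching entanglement}\label{sec:sketch}

In this section we show that the matrices $V(y)$ of an algorithm have unbiased estimates that depend on a bounded number of real parameters.

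\begin{theorem}\label{thm:sketch}
Given $n$ and a type of weight $w$, one can compute an integer $P\le2^{w+nb+1}$ and matrices $\widetilde V_y(\theta)$ for $y\in Y$, whose entries are polynomials of degree at most $n$ in $\theta\in\R^P$ with coefficients in $\mathbb Q(\sqrt{-1})$, such that the following holds. For every admissible algorithm of this type there is a random vector $\theta\in\R^P$, with finite moments, that satisfies
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $\E\widetilde V_y(\theta)=V(y)$ for all $y\in Y$; and
\item $\|\E N\otimes\overline N\|\le2\cdot3^{n-1}$ whenever $N=\sum_yc_y\widetilde V_y(\theta)$ with fixed real $c_y$ and $\sum_y|c_y|\le1$.
\end{enumerate}
\end{theorem}

We call $\theta$ a \emph{sketch} of the algorithm. Throughout the proof, if $M$ acts on a tensor product and $Z$ acts on some of its factors, we write $M[Z]$ for the partial trace of $M(Z\otimes I)$ over those factors. For a unit vector $\psi$, the matrix $M[\ket\psi\bra\psi]$ is a compression of $M$. By the spectral theorem, it follows that
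\begin{equation}\label{eq:pos}
\|M[Z]\|\le\|M\|\Tr Z\qquad\text{whenever } Z\succeq0\,.
\end{equation}

\subsection{Product form}

We first expand an algorithm over its transcripts, as Yao and Kremer did for two parties~\cite{Yao,Kremer}. Put $K=2^{n-1+a+4t(n-1)b}$.

\begin{lemma}\label{lem:product}
There are coefficients $\chi(y,\alpha)\in\{0,1\}$ for $y\in Y$ and $\alpha\in[K]^n$, computable from $n$, $t$ and $a$, with the following property. For every algorithm and every value of $\omega$, there are operators $A_{v,j}$ for $j\in[K]$ on the initial registers of each node $v$ such that
\[ W_\omega(y)=\sum_{\alpha\in[K]^n}\chi(y,\alpha)\bigotimes_{v}A_{v,\alpha_v} \]
satisfies $0\preceq W_\omega(y)\preceq I$, and the acceptance probability from any initial state $\Omega$ is $\Tr(W_\omega(y)\Omega)$.
\end{lemma}

\begin{proof}
Dilate every local operation to an isometry, and keep the additional output in the memory of the node. The whole execution is then an isometry $U(y)$. If $E_v(y_v)$ is the accepting measurement operator of node $v$, we take
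\[ W_\omega(y)=U(y)^\dagger\Bigl(\bigotimes_vE_v(y_v)\Bigr)U(y)\,, \]
which lies between $0$ and $I$.

Write the delivery of each message as $\sum_{u\in\{0,1\}^b}\ket u\bra u$, with the bra at the sender and the ket at the receiver. A transcript $\tau$ chooses one string $u$ for every message. Let $\tau_v$ consist of the $2t(n-1)b$ bits of $\tau$ that $v$ sends or receives. Expanding all the sums gives $U(y)=\sum_\tau\bigotimes_vU_v(y_v,\tau_v)$ for some local operators $U_v$, and hence
\[ W_\omega(y)=\sum_{\tau,\tau'}\bigotimes_vU_v(y_v,\tau'_v)^\dagger\,E_v(y_v)\,U_v(y_v,\tau_v)\,. \]
Identify $[K]$ with the set of triples $(y_v,\tau_v,\tau_v')$. Set $\chi(y,\alpha)=1$ exactly when the triples in $\alpha$ come from $y$ and a pair of transcripts.
\end{proof}

\subsection{Pairwise states}

We now prove Theorem~\ref{thm:sketch} for algorithms of form (E1).

\paragraph{One pair of groups.} We may assume that $\rho_e$ is pure, by giving a purifying register to a node in one of the two groups. Its Schmidt decomposition between the groups is $\sum_i\sqrt{\lambda_i}\,\ket i\ket i$. We restrict both sides to the spans of their Schmidt vectors and compress $W_\omega(y)$ accordingly. The compression is a tensor product over the groups $g$, so we still have $0\preceq W_\omega(y)\preceq I$ and
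\[ W_\omega(y)=\sum_\alpha\chi(y,\alpha)\bigotimes_gA_{g,\alpha_g}\,, \]
where $\alpha_g=(\alpha_v)_{v\in g}$ and $A_{g,\alpha_g}$ acts on the registers of $g$. All matrices are written in the Schmidt bases and the computational basis of the global state.

Let $\gamma_{ij}$ be independent standard real Gaussians, and put
\[ X=\sum_{i,j}(\lambda_i\lambda_j)^{1/4}\,\gamma_{ij}\,\ket i\bra j\,. \]
Then $\E X\otimes X=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,\ket i\bra j\otimes\ket i\bra j=\rho_e$. The expectation of a product of four centred, jointly Gaussian variables is the sum over the three pairings of the products of covariances. Applying this to each entry gives
\[ \E X^{\otimes4}=\rho_e^{12}\rho_e^{34}+\rho_e^{13}\rho_e^{24}+\rho_e^{14}\rho_e^{23}\,, \]
where the superscripts name the tensor factors on which a copy of $\rho_e$ is placed. Each of the three terms is a quantum state.

Take independent copies $X_{e,1},\dots,X_{e,n}$ of $X$, and let $Z_e=\frac1n\sum_rX_{e,r}\otimes X_{e,r}$. Then $\E Z_e=\rho_e$, and separating equal from unequal indices gives
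\begin{equation}\label{eq:wick}
\E Z_e\otimes Z_e=\rho_e^{12}\rho_e^{34}+\frac1n\bigl(\rho_e^{13}\rho_e^{24}+\rho_e^{14}\rho_e^{23}\bigr)\,.
\end{equation}

\paragraph{The sketch.} Choose $\omega$ and all $Z_e$ independently, and put $Z=\bigotimes_eZ_e$. The matrix $Z$ is real, and $\E Z=\bigotimes_e\rho_e$. By~\eqref{eq:wick}, the matrix $\E Z\otimes Z$ is positive semidefinite and has trace
\begin{equation}\label{eq:trace}
(1+2/n)^{\binom m2}\le\exp(n-1)\le3^{n-1}\,.
\end{equation}
Let $r$ assign an index $r_e\in[n]$ to each pair $e$, and let $r_g$ be its restriction to the pairs that contain $g$. Expanding $Z$ gives
\begin{equation}\label{eq:poly}
W_\omega(y)[Z]=n^{-\binom m2}\sum_\alpha\chi(y,\alpha)\sum_r\bigotimes_g\Theta_g(\alpha_g,r_g)\,,
\end{equation}
where
\[ \Theta_g(\alpha_g,r_g)=A_{g,\alpha_g}\Bigl[\bigotimes_{e\ni g}X_{e,r_e}\Bigr] \]
is a matrix of order $2^{q|g|}$. Let $\theta$ list the real and imaginary parts of the entries of all these matrices, and define $\widetilde V_y(\theta)$ as the right-hand side of~\eqref{eq:poly}. As a polynomial in $\theta$, it has degree at most $m\le n$ and depends only on $n$, $y$ and the type. The number of variables is
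\[ P=2\sum_gn^{m-1}(K4^q)^{|g|}\le2n^n(K4^q)^\kappa\le2^{w+nb+1}\,. \]

\paragraph{Moments.} By independence, $\E W_\omega(y)[Z]=\E_\omega W_\omega(y)[\bigotimes_e\rho_e]=V(y)$, which is (S1). For (S2), fix $\omega$ and put $M=\sum_yc_yW_\omega(y)$. Then $\|M\|\le1$ and $N=M[Z]$. Since $Z$ is real, we have $\overline N=\overline M[Z]$, and therefore
\[ \E_ZN\otimes\overline N=(M\otimes\overline M)\bigl[\E Z\otimes Z\bigr]\,. \]
By~\eqref{eq:pos} and~\eqref{eq:trace}, this matrix has norm at most $3^{n-1}$. Averaging over $\omega$ proves (S2).

\subsection{GHZ states}

It remains to treat form (E2). Let $\psi=d^{-1/2}\sum_i\ket i^{\otimes n}$ be the GHZ state, and let $\Pi=\sum_i(\ket i\bra i)^{\otimes n}$.

\paragraph{The sketch.} Independently for each $u\in[d]$, choose complex numbers $\zeta_{1,u},\dots,\zeta_{n,u}$ of modulus $1$, uniformly subject to $\prod_v\zeta_{v,u}=1$. For integers $c_v$, the mean of $\prod_v\zeta_{v,u}^{c_v}$ is $1$ if all $c_v$ are equal and $0$ otherwise. Put $\varphi_v=\sum_u\zeta_{v,u}\ket u$ and $\varphi=\bigotimes_v\varphi_v$. Then $\E\varphi=\sqrt d\,\psi$.

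For $j,j'\in[d]^n$, the $(j,j')$ entry of $\E\ket\varphi\bra\varphi$ is $1$ if $\mathbf 1_{j_v=u}-\mathbf 1_{j'_v=u}$ is independent of $v$ for every $u$, and $0$ otherwise. This condition holds exactly when $j=j'$ or both tuples are constant. Thus
\begin{equation}\label{eq:ghz}
\E\ket\varphi\bra\varphi=I+d\,\ket\psi\bra\psi-\Pi\preceq I+d\,\ket\psi\bra\psi\,.
\end{equation}
Choose $i\in[d]$ uniformly and independently, and let $Z_0=\bigotimes_v\ket{\varphi_v}\bra i$, so that $\E Z_0=\ket\psi\bra\psi$. Take $\omega$ and $Z$ as before, independently of $Z_0$. Since $Z_0$ is a product over the nodes, the scalar $W_\omega(y)[Z_0\otimes Z]$ has the form~\eqref{eq:poly}, with the factor $\ket{\varphi_v}\bra i$ included in the definition of $\Theta_v$. This defines a sketch for the same polynomials $\widetilde V_y$, and (S1) follows from independence.

\paragraph{Moments.} Fix $\omega$ and define $M$ as before, so that $N=M[Z_0\otimes Z]$. For a set $S$ of pairs of nodes, let $D_S$ be the total dimension of their registers, and put
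\[ M'_S=M\Bigl[\bigotimes_{e\notin S}\rho_e\Bigr] \qquad\text{and}\qquad M_S=M'_S[Z_0]\,. \]
We have $\|M'_S\|\le1$ by~\eqref{eq:pos}.

Expand $\E_Z|N|^2$ using~\eqref{eq:wick}, and consider a term in which the second or third pairing is chosen exactly on $S$. The states $\rho_e$ are maximally entangled, so this term is
\[ n^{-|S|}D_S^{-1}\Tr(M_SUM_S^\dagger U)\,, \]
where the unitary $U$ swaps the two ends of each pair on which the third pairing was chosen. By the Cauchy--Schwarz inequality, its modulus is at most $n^{-|S|}D_S^{-1}\Tr(M_SM_S^\dagger)$. Averaging over $i$ and $\varphi$ and using~\eqref{eq:ghz}, we get
\begin{align*}
\E\Tr(M_SM_S^\dagger)
&=\Tr\Bigl(M'_S\,\bigl(\E\ket\varphi\bra\varphi\otimes I\bigr)\,M_S'^\dagger\,(d^{-1}\Pi\otimes I)\Bigr)\\
&\le\Tr\bigl(M'_SM_S'^\dagger\,(d^{-1}\Pi\otimes I)\bigr)+\Tr\bigl(M_S'^\dagger(\Pi\otimes I)M'_S\,(\ket\psi\bra\psi\otimes I)\bigr)\le2D_S\,.
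\end{align*}
There are $2^{|S|}$ terms for each $S$. Hence $\E|N|^2\le2\sum_S(2/n)^{|S|}\le2\cdot3^{n-1}$ by~\eqref{eq:trace}. This is (S2), and the proof of Theorem~\ref{thm:sketch} is complete. \qed

\section{Counting entangled algorithms}\label{sec:count}

We now prove Theorem~\ref{thm:count}. Two difficulties remain. The global state has about $4^{nq}$ parameters, which is too many to count. Also, (S2) gives no useful bound on the operator norm of $\widetilde V_y(\theta)-V(y)$. We deal with both by recovering the acceptance function from traces of matrix exponentials, which can be estimated from (S1) and (S2) alone.

Fix $n$, the type and $\eta$, and define the integers
\[ J=\frac{nq+1}{\eta^2}\,,\qquad h=\eta J\,,\qquad k=\frac{64\cdot3^nh^2}{\eta^4}\,,\qquad \Lambda=J(n^2+na)\,. \]
A \emph{word} $s$ is a sequence of at most $J$ signed inputs $(\varepsilon_j,y^j)\in\{+1,-1\}\times Y$. There are at most $(2|Y|+1)^J\le2^\Lambda$ words. We write $(s,\pm y)$ for $s$ with $(\pm1,y)$ appended, and $y^{[J]}$ for the word made of $J$ copies of $(+1,y)$. For a given algorithm, put
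\[ H_s=\eta\sum_j\varepsilon_jV(y^j) \qquad\text{and}\qquad F(s)=\ln\Tr\exp H_s\,. \]
Note that $\|H_s\|\le h$ and $|F(s)|\le h+nq\le2h$.

\subsection{Removing the global state}

\begin{lemma}\label{lem:learn}
For every state $\sigma$ there is a word $s$ of length less than $J$ such that
\[ \left|\frac{F(s,+y)-F(s)}{\eta}-\Tr(\sigma V(y))\right|\le2\eta\qquad\text{for all } y\in Y\,. \]
Moreover, $|F(y^{[J]})/h-\lambda_{\max}(V(y))|\le\eta$ for all $y\in Y$.
\end{lemma}

\begin{proof}
Let $\Phi(s)=F(s)-\Tr(\sigma H_s)$. This is non-negative because $F(s)\ge\lambda_{\max}(H_s)$, and it equals $nq\ln2$ for the empty word. Starting from the empty word, keep appending a signed input that decreases $\Phi$ by more than $\eta^2$, for as long as one exists. The process stops at a word $s$ of length at most $nq/\eta^2<J$.

Fix $y$, and write $p=\Tr(\sigma V(y))$ and $u_\pm=F(s,\pm y)-F(s)$. Since the process has stopped,
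\[ u_+\ge\eta p-\eta^2 \qquad\text{and}\qquad u_-\ge-\eta p-\eta^2\,. \]
Let $\Gamma=\exp(H_s)/\Tr\exp(H_s)$. The Golden--Thompson inequality gives
\[ \exp(u_+)+\exp(u_-)\le2\Tr\bigl(\Gamma\cosh(\eta V(y))\bigr)\le2\cosh\eta\le2\exp(\eta^2/2)\,. \]
By convexity of the exponential function, $u_++u_-\le\eta^2$. Hence $\eta p-\eta^2\le u_+\le\eta p+2\eta^2$, which proves the first claim.

The second claim follows from $h\lambda_{\max}(V(y))\le F(y^{[J]})\le h\lambda_{\max}(V(y))+nq$ and $nq\le\eta h$.
\end{proof}

\subsection{Estimating the traces}

For a word $s$, put $\widetilde H_s(\theta)=\eta\sum_j\varepsilon_j\widetilde V_{y^j}(\theta)$, and define the polynomial
\[ \xi_s(\theta_1,\dots,\theta_k)=\Tr\Bigl[\bigl(I+\widetilde H_s(\theta_1)/k\bigr)\cdots\bigl(I+\widetilde H_s(\theta_k)/k\bigr)\Bigr]\,. \]

\begin{lemma}\label{lem:estimate}
Let $\theta_1,\dots,\theta_k$ be independent sketches of the algorithm. For every word $s$, with probability at least $7/8$ we have $\re\xi_s>0$ and $|\ln\re\xi_s-F(s)|\le2\eta^2$.
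\end{lemma}

\begin{proof}
Put $B=I+H_s/k$ and $\beta=\Tr B^k$. Since $k\ge2h$, we have $B\succeq I/2$. Independence and (S1) give $\E\xi_s=\beta$. The inequality $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, applied to the eigenvalues of $H_s/k$, gives
\begin{equation}\label{eq:trotter}
|\ln\beta-F(s)|\le h^2/k\le\eta^4\,.
\end{equation}

For the second moment, let $C=B\otimes\overline B$. Then $C\succeq I/4$ and $\|C\|_k^k=\Tr C^k=\beta^2$. By (S1),
\[ \E\,\bigl(I+\widetilde H_s/k\bigr)\otimes\overline{\bigl(I+\widetilde H_s/k\bigr)}=C+\Xi/k^2\,,\qquad\text{where }\ \Xi=\E\widetilde H_s\otimes\overline{\widetilde H_s}-H_s\otimes\overline{H_s}\,. \]
By (S2), $\|\Xi\|\le(2\cdot3^{n-1}+1)h^2\le3^nh^2$. Using $|\Tr M|^2=\Tr(M\otimes\overline M)$, independence, and the Schatten norm inequalities, we obtain
\[ \E|\xi_s|^2=\Tr\bigl(C+\Xi/k^2\bigr)^k\le\|C\|_k^k\,\bigl\|I+C^{-1}\Xi/k^2\bigr\|^k\le\beta^2\exp\bigl(4\cdot3^nh^2/k\bigr)\,. \]
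The last factor is $\exp(\eta^4/16)\le1+\eta^4/8$, so $\E|\xi_s-\beta|^2\le\eta^4\beta^2/8$. By Chebyshev's inequality, $|\xi_s-\beta|\le\eta^2\beta$ with probability at least $7/8$. In that case $\re\xi_s>0$ and $|\ln\re\xi_s-\ln\beta|\le\eta^2+\eta^4$. Together with~\eqref{eq:trotter} and $\eta\le1/2$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\paragraph{Construction.} Let $R=2\Lambda+1$. We view a point $\vartheta\in\R^{RkP}$ as $R$ tuples of $k$ vectors in $\R^P$, and write $\xi_s^1(\vartheta),\dots,\xi_s^R(\vartheta)$ for the values of $\re\xi_s$ on these tuples. For each integer $i$ with $|i|\le3h/\eta^2$, compute a positive rational $\nu_i$ with $|\ln\nu_i-i\eta^2|<\eta^2/2$. These thresholds increase with $i$.

Define $F_\vartheta(s)=i\eta^2$, where $i$ is the largest index such that $\nu_i$ is at most the median of $\xi_s^1(\vartheta),\dots,\xi_s^R(\vartheta)$. If there is no such index, put $F_\vartheta(s)=0$. The set $\cF$ consists of the functions
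\[ y\mapsto\frac{F_\vartheta(s,+y)-F_\vartheta(s)}{\eta} \qquad\text{and}\qquad y\mapsto\frac{F_\vartheta(y^{[J]})}{h}\,, \]
truncated to $[0,1]$, for all $\vartheta\in\R^{RkP}$ and all words $s$ of length less than $J$. It depends only on $n$, the type and $\eta$.

\paragraph{Approximation.} Fix an admissible algorithm of the given type, and let $\vartheta$ consist of $Rk$ independent sketches. For a fixed word, the estimate of Lemma~\ref{lem:estimate} fails on more than half of the $R$ tuples with probability at most $2^R8^{-R/2}<2^{-\Lambda}$. So there is a point $\vartheta$ at which, for every word $s$, the median is positive and its natural logarithm is within $2\eta^2$ of $F(s)$.

Since $|F(s)|\le2h$ and $h\ge2$, each of these medians lies between two consecutive thresholds. Rounding then adds an error of at most $3\eta^2/2$, and $|F_\vartheta(s)-F(s)|\le4\eta^2$ for all $s$. By Lemma~\ref{lem:learn}, some member of $\cF$ is everywhere within $2\eta+8\eta$ of $\Tr(\sigma V(y))$. Likewise, some member is everywhere within $\eta+4\eta^2/h\le10\eta$ of $\lambda_{\max}(V(y))$.

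\paragraph{Size and computability.} The function $F_\vartheta$ is determined by the signs of the polynomials $\xi_s^j(\vartheta)-\nu_i$. There are at most $2^\Lambda R(6h/\eta^2+1)$ of them. They have rational coefficients, degree at most $nk$, and $RkP$ variables. We can therefore compute all attained sign vectors, and from them the set $\cF$. Each sign vector contributes at most $2^{\Lambda+1}$ functions, so the bound on sign patterns gives
\[ \log|\cF|\le RkP\,\log\bigl(22\,nk\,2^\Lambda R\,(6h/\eta^2+1)\bigr)+\Lambda+1\,. \]
As $a,q\le w\le n^2$, we have $\Lambda,R\le n^{O(1)}\eta^{-2}$ and $k\le n^{O(1)}3^n\eta^{-6}$, with absolute constants. The logarithm above is at most $n^{O(1)}\eta^{-2}$. With $P\le2^{w+nb+1}$, we conclude that
\[ \log|\cF|\le n^{O(1)}\,3^n\,2^{w+nb}\,\eta^{-10}\le2^{w+nb+2n}\,\eta^{-10} \]
for all $n$ above an absolute constant. \qed

\section{Conclusions}

\paragraph{General entanglement.} We do not know whether any decision problem needs more than a constant number of rounds when the nodes share an arbitrary $n$-party state of unbounded size. Our sketches use the Schmidt decomposition, or the special form of the GHZ state. General tripartite states already behave differently from both, as they allow unbounded violations of correlation Bell inequalities~\cite{PWPVJ}. An arbitrary state with a large polynomial number of qubits per node would be a natural next case.

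\paragraph{The exact speed-up.} Link entanglement speeds up our hard problems by a factor that is asymptotically between $2$ and $4$. The upper bound arises because Lemma~\ref{lem:product} charges a node for the qubits it sends as well as for those it receives. If the charge for sent qubits could be removed, superdense coding would be asymptotically optimal for these problems.

\paragraph{Nondeterminism.} Our count charges labels and communication in the same way, so it does not address the question from~\cite{KS} of whether $\clique(1)\ne\nclique(1)$.

\end{document}
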